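# PAC bounds and effective order of stable neural ODEs of arbitrary width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of incrementally stable neural ODEs with an analytic activation, such as tanh, and a fixed number of input channels. Only the operator norms of the weights are bounded. The numbers of states and neurons, the biases and the integration time are unrestricted. We prove that at accuracy $\varepsilon$ this family has effective order
$$4^{(1+o(1))\,\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)} .$$
This is both the dimension needed to approximate the reachable states and the metric entropy of the input-output maps. The base $4$ is sharp, and it does not depend on the activation, the weight bound or the stability margin. We obtain a PAC bound of order $1/\sqrt N$ that is independent of the width and of the integration interval. We also determine the minimax squared error on long intervals, which is $N^{-1}2^{(1+o(1))\ln N/\ln\ln N}$. With ReLU, the generalization gap of the same family has no polynomial rate.

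## 1. Introduction

This paper is concerned with learning neural ODEs whose inputs are functions of time. Rácz, Petreczky and Daróczy (2023) proved that stable Linear Parameter-Varying (LPV) systems satisfy a PAC bound of order $1/\sqrt N$ which involves neither the integration time nor the number of states. They proposed to transfer it to neural ODEs by an LPV embedding, and they expected a similar result for highly overparametrized neural ODEs.

The embedding is an obstacle to this program. It uses one scheduling variable per neuron, so both the bound and the required stability margin grow with the width. The scheduling also depends on the unknown weights, and its complexity has to be assumed small.

We prove the expected bound for analytic activations by another route. We use no assumption on the scheduling, no Frobenius norm and no small-gain condition. The bound follows from our main result, Theorem 4.2: however wide the system is, all the states that it can ever reach lie within
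$$n^{\,C-\frac12\log_2\ln n}$$
of an $n$-dimensional subspace. The coefficient $\frac12$ is optimal, and the same law governs the entropy of the whole family.

The mechanism is that coordinatewise multiplication improves approximability. If a set can be approximated by $n$-dimensional subspaces with error $n^{-\alpha}$, where $\alpha\ge\frac12$, then its coordinatewise square can be approximated with error almost $n^{-\alpha-1/2}$. A stable linear system preserves such rates. In a neural ODE the two operations form a feedback loop, so the improvement can be repeated indefinitely. Each round gains $\frac12$ in the exponent and squares the constant, which produces the base $4$.

## 2. Related results

The bounds of Sontag (1998), Hanson, Raginsky and Sontag (2021), Marion (2023) and Bleistein and Guilloux (2024) for continuous-time networks depend on the size of the model. Fermanian et al. (2021) and Hanson and Raginsky (2024) use series expansions whose convergence requires a smallness condition on the weights, inputs or horizon. Rácz, Petreczky and Daróczy (2024) give length-independent bounds for deep state-space models, where the nonlinearities lie outside the feedback loops. In our systems they lie inside the loop and may saturate.

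For feedforward networks, width-independent bounds usually rely on Frobenius norms (Golowich, Rakhlin and Shamir, 2018; Magen and Shamir, 2023; arXiv:2612.08890). The closest result in spirit is due to Vardi, Shamir and Srebro (2022). They showed that for one hidden layer, operator norms suffice with very smooth activations, but not with ReLU when the input dimension is unbounded. The idea that smoothness can replace a Frobenius bound is theirs. Our setting has feedback over unbounded time, and our conclusion is a subpolynomial entropy.

The fast decay of Gramian eigenvalues for stable linear systems with few inputs is classical (Penzl, 2000; Antoulas, Sorensen and Zhou, 2002). Theorem 4.2 is a nonlinear counterpart. Cohen and DeVore (2016) proved that general holomorphic maps preserve polynomial decay of Kolmogorov widths, with a loss in the exponent. Our feedback argument needs a gain. We obtain it from an elementary nuclear norm estimate, of a kind familiar for Hadamard products (Horn and Johnson, 1991, Chapter 5).

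## 3. Problem statement

We consider neural ODEs $\mathcal S$ of the form
$$
\begin{cases}
\dot x=Ax+Bu+Wh,\qquad x(0)=0,\\
z=Vx+Du+Eh,\qquad h_i=\sigma(b_i+z_i)-\sigma(b_i),\\
y_{\mathcal S}(u)=c^T(x,u,h).
\end{cases}\tag{1}
$$
Here $x(t)\in\mathbb R^{n_x}$ is the state, and $z(t),h(t)\in\mathbb R^{n_h}$ are the inputs and outputs of the neurons. The neurons form at most $q$ layers, and $E$ only connects a layer to later ones. Thus $\dot x=f(x,u)$, where $f$ is a network with at most $q$ hidden layers and $f(0,0)=0$.

An input is a Borel function $u:[0,\infty)\to\mathbb R^{n_{in}}$ with $\|u(t)\|\le1$ for all $t$. Unmarked norms are Euclidean norms for vectors, operator norms for matrices, and suprema over time for signals. Fix $K\ge2$ and $0<\lambda\le\frac12$.

**Assumption 3.1 (Activation).** The function $\sigma$ is not affine, and for some $K_\sigma\ge1$ we have $\sup_{\mathbb R}|\sigma^{(j)}|\le K_\sigma^j\,j!$ for all $j\ge1$.

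This holds if $\sigma'$ is nonconstant and extends to a bounded holomorphic function on a strip. Examples are tanh, the logistic function, softplus, GELU and SiLU.

**Assumption 3.2 (Weights).** The norms of $[A\ B\ W]$, $[V\ D\ E]$ and $c$ are at most $K$.

**Assumption 3.3 (Stability).** Any two solutions of $\dot x=f(x,u)$ with the same input satisfy
$$\|x(t)-x'(t)\|\le Ke^{-\lambda(t-s)}\|x(s)-x'(s)\|,\qquad t\ge s.$$

Let $\mathfrak S$ be the family of all such systems, with arbitrary $n_x$, $n_h$ and biases. The letter $C$ denotes constants depending only on $\sigma,K,\lambda,q,n_{in}$. The terms $o(1)$ may depend on the same data.

**Remark 3.4.** For $q=1$ and $\sigma=\tanh$, the difference of two solutions solves an LPV system with matrix $A(p)=A+W\operatorname{diag}(p)V$, where $p\in[0,1]^{n_h}$. Assumption 3.3 therefore holds if $A(p)^TQ+QA(p)\preceq-2\lambda Q$ for all $p$ and some $I\preceq Q\preceq K^2I$. For instance, $\mathfrak S$ contains every system $\dot x=-x+\tanh(Vx+Du)$ with $\|V\|\le1-\lambda$ and $\|D\|\le1$.

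We separate each neuron from its linearization by setting
$$r_i(s)=\sigma(b_i+s)-\sigma(b_i)-\sigma'(b_i)s,\qquad w=(u,r(z)),\qquad \zeta=(x,z,y).$$
Note that $|r_i(s)|\le K_\sigma^2s^2$. If $w$ is regarded as an external signal, then (1) becomes a linear system $\zeta=\mathcal Gw$. The next lemma collects the consequences of stability.

**Lemma 3.5.** The following hold uniformly on $\mathfrak S$.

(a) We have $\|\zeta\|,\|w\|\le C$. Adding a disturbance $e(t)$ to the equation for $\dot x$ or for $h$ changes $x$ and $y$ by at most $C\|e\|$.

(b) For each $\eta>0$, the set of pairs $(u,T)$ has a finite partition, independent of $\mathcal S$, such that $\zeta(T)$ varies by at most $\eta$ on each part.

(c) There are $\nu>0$ and $\theta\in(0,1)$, independent of $\mathcal S$, and matrices with $\|G_k\|\le C\theta^k$, such that
$$\mathcal G=\sum_{k\ge0}G_k\mathsf F^k,\qquad (\mathsf Fw)(t)=\int_0^t\nu e^{-\nu(t-s)}w(s)\,ds .$$

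Appendix A contains the proof.

In the learning problem, a time $T$ is fixed and we observe i.i.d. pairs $(u_i,y_i)$, $i=1,\dots,N$. The empirical risk is $\mathcal L_N(\mathcal S)=\frac1N\sum_i\ell(y_{\mathcal S}(u_i)(T),y_i)$, and the true risk $\mathcal L(\mathcal S)$ is its expectation.

**Assumption 3.6 (Loss).** The loss is $K_\ell$-Lipschitz in its first argument, $\ell(y,y)=0$, and $|y_i|\le c_y$ almost surely.

We also consider the regression model $y_i=y_{\mathcal S}(u_i)(T)+\xi_i$ with independent standard Gaussian noise. Its minimax error is
$$\mathcal M_N(T)=\inf_{\hat y}\ \sup_{\mathcal S\in\mathfrak S,\ \mu}\ \mathbb E\,\|\hat y-y_{\mathcal S}(\cdot)(T)\|^2_{L_2(\mu)},$$
where $\mu$ ranges over input distributions and $\hat y$ over estimators.

## 4. Effective order and Rademacher complexity of neural ODEs

We measure the size of the family in two ways.

**Definition 4.1.** The Kolmogorov width of a bounded set $X$ in a Euclidean space is
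$$d_n(X)=\min_{\dim U\le n}\ \sup_{x\in X}\operatorname{dist}(x,U),$$
where $U$ ranges over linear subspaces. The *effective order* $n(\varepsilon)$ is the least $n$ such that, for every $\mathcal S\in\mathfrak S$, the set $\mathcal X_{\mathcal S}$ of all reachable states has $d_n(\mathcal X_{\mathcal S})\le\varepsilon$. The *entropy* $\mathcal H(\varepsilon)$ is the logarithm of the $\varepsilon$-covering number of $\{y_{\mathcal S}:\mathcal S\in\mathfrak S\}$ in the norm $\sup_{u,T}|y(u)(T)|$.

**Theorem 4.2.** Under Assumptions 3.1–3.3,
$$d_n(\mathcal X_{\mathcal S})\le n^{\,C-\frac12\log_2\ln n}\qquad(n\ge3,\ \mathcal S\in\mathfrak S).\tag{2}$$
Moreover, as $\varepsilon\to0$, both $n(\varepsilon)$ and $\mathcal H(\varepsilon)$ are equal to
$$4^{(1+o(1))\,\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)}.$$

**Theorem 4.3.** Suppose that Assumptions 3.1–3.3 hold.

(a) For every $T$ and any $N$ inputs, the Rademacher complexity of $\{y_{\mathcal S}(\cdot)(T):\mathcal S\in\mathfrak S\}$ is at most $C/\sqrt N$. Under Assumption 3.6, with probability at least $1-\delta$,
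$$\sup_{\mathcal S\in\mathfrak S}|\mathcal L(\mathcal S)-\mathcal L_N(\mathcal S)|\le\frac{CK_\ell(1+c_y)}{\sqrt N}\Big(1+\sqrt{\ln(2/\delta)}\Big).$$

(b) Uniformly in $T\ge\ln N$,
$$\mathcal M_N(T)=N^{-1}\,2^{(1+o(1))\ln N/\ln\ln N}.$$
The upper bound holds for every $T$.

The stability margin, the weight bound and the number of input channels affect only $C$ and the terms $o(1)$. The width bound also yields reduced models.

**Corollary 4.4.** Let $\mathcal S\in\mathfrak S$ satisfy $\langle f(x,u)-f(x',u),x-x'\rangle\le-\lambda\|x-x'\|^2$. Then some system in $\mathfrak S$ with at most $n(\varepsilon)=\varepsilon^{-o(1)}$ states reproduces the output of $\mathcal S$ within $C\varepsilon$, for all inputs and all times.

*Proof.* Let the columns of $O$ be an orthonormal basis of the approximating subspace. The system $\dot\xi=O^Tf(O\xi,u)$, with the output evaluated at $O\xi$, has the same weight bound and satisfies the same inequality. The signal $O^Tx$ solves it with a disturbance of size $C\varepsilon$. Now apply Lemma 3.5(a). ∎

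### Proof of Theorems 4.2 and 4.3

For $\alpha>0$ put
$$[X]_\alpha=\sup_{n\ge1}n^\alpha d_{n-1}(X).$$
This quantity is unchanged by taking the closed convex hull, and $[GX]_\alpha\le\|G\|[X]_\alpha$. We write $B_U$ for the unit ball of a subspace $U$ and $\odot$ for the coordinatewise product. Sums and products of sets are taken elementwise.

**Lemma 4.5.** If $[X_k]_\alpha\le a\vartheta^k$ for $k\ge0$, where $0<\vartheta<1$, then
$$\Big[\sum_kX_k\Big]_\alpha\le a\Big(\frac{1+\alpha}{1-\vartheta}\Big)^{1+\alpha}.$$

*Proof.* Let $t=\vartheta^{1/(1+\alpha)}$ and $\pi_k=(1-t)t^k$. Approximate $X_k$ by a subspace of dimension at most $\lceil n\pi_k\rceil-1$. The dimensions sum to less than $n$, and the errors sum to at most
$$\sum_ka\vartheta^k(n\pi_k)^{-\alpha}=an^{-\alpha}(1-t)^{-1-\alpha}.$$
Finally, $1-t\ge(1-\vartheta)/(1+\alpha)$. ∎

The next lemma is the source of the gain.

**Lemma 4.6.** Let $\beta>0$ and $0<\eta\le1$, and suppose that $\max(\beta/2,\ \beta-\frac12)\le\alpha-\eta$. Then, in any dimension,
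$$[X\odot Y]_\beta\le\Big(\frac{4(1+\beta)}{\eta}\Big)^{2(1+\beta)}[X]_\alpha[Y]_\alpha .$$

*Proof.* First take subspaces $U,U'$ with orthogonal projections $P,P'$, and put $d=\dim U\cdot\dim U'$. The map $x\otimes x'\mapsto x\odot x'$ on $U\otimes U'$ equals $\sum_ie_i(Pe_i\otimes P'e_i)^T$. Its rank is at most $d$, and its nuclear norm is at most
$$\sum_i\|Pe_i\|\,\|P'e_i\|\le\sqrt{\operatorname{tr}P\operatorname{tr}P'}=\sqrt d .$$
Its $n$-th singular value is therefore at most $\sqrt d/n$. Hence $d_{n-1}(B_U\odot B_{U'})$ is at most $\min(1,\sqrt d/n)$, and it vanishes for $n>d$. This gives
$$[B_U\odot B_{U'}]_\beta\le d^{\max(\beta/2,\,\beta-1/2)}.\tag{3}$$

Now choose, for each $k\ge0$, a subspace of dimension less than $2^k$ which approximates $X$ within $2^{-k\alpha}[X]_\alpha$. Let $P_k$ project onto the sum of the subspaces numbered $0,\dots,k$. The expansion $x=\sum_k(P_{k+1}-P_k)x$ shows that
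$$X\subset\sum_{k\ge0}2^{-k\alpha}[X]_\alpha B_{U_k},\qquad\dim U_k\le2^{k+1}.$$
Decompose $Y$ in the same way and multiply. By (3), the term with indices $(k,l)$ has $[\,\cdot\,]_\beta$ at most $4^\beta2^{-\eta(k+l)}[X]_\alpha[Y]_\alpha$. Apply Lemma 4.5 twice, using $1-2^{-\eta}\ge\eta/2$. ∎

For a given system, let $\mathcal R$, $\mathcal Z$ and $\mathcal W$ be the sets of all values of $\zeta$, $z$ and $w$, over all inputs and times. Since $0\in\mathcal W$, each value of $\mathsf F^kw$ lies in the closed convex hull of $\mathcal W$. Lemma 3.5(c) then gives
$$\mathcal R\subset\sum_{k\ge0}G_k\,\overline{\operatorname{conv}}\,\mathcal W.\tag{4}$$
To start the iteration we need some polynomial rate.

**Lemma 4.7.** We have $[\mathcal R]_{1/15}\le C$. For each $\rho\in(0,1)$ there is a set $I$ of at most $C\rho^{-19}$ neurons such that $\|z_{I^c}\|_4\le\rho$ for all $z\in\mathcal Z$.

*Proof.* Suppose that $d_n(\mathcal Z)\le\rho/2$ with $n\ge1$. Let $P$ be the corresponding projection, and let $R\le C$ bound the norm on $\mathcal Z$. Put
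$$I=\{i:\|Pe_i\|>\rho^2/(4R^2)\}.$$
Since $\sum_i\|Pe_i\|^2\le n$, we have $|I|\le Cn\rho^{-4}$. For $i\notin I$ we have $|(Pz)_i|\le\rho^2/(4R)$. The inequality $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$ gives $\|(Pz)_{I^c}\|_4\le\rho/2$, and hence $\|z_{I^c}\|_4\le\rho$.

It follows that $\|r(z)_{I^c}\|\le K_\sigma^2\rho^2$. So $\mathcal W$ lies within $C\rho^2$ of a subspace of dimension $n_{in}+|I|$. Keeping the first $C\ln(2/\rho)$ terms of (4), we find that $\mathcal R$ lies within $C\rho^2$ of a subspace of dimension at most $Cn\rho^{-4}\ln(2/\rho)$.

Let $\omega(n)=\sup_{\mathcal S}d_n(\mathcal R)$. We have shown that, for all $\eta$ below a fixed threshold,
$$\omega(n)\le\eta\quad\Longrightarrow\quad\omega(\lfloor n\eta^{-5}\rfloor)\le\eta^{3/2}.$$
By Lemma 3.5(b), $\omega(n)\to0$, so the implication applies to some pair $(n_0,\eta_0)$. Set $n_{i+1}=\lfloor n_i\eta_i^{-5}\rfloor$ and $\eta_{i+1}=\eta_i^{3/2}$. By induction $n_i\le n_0\eta_i^{-10}$. For $n_i\le n<n_{i+1}$ we obtain $\omega(n)\le\eta_i\le(n_0/n)^{1/15}$. This proves the first claim. The second follows from the first paragraph with $n\le C\rho^{-15}$. ∎

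**Lemma 4.8.** For every $\alpha>0$, both $[\mathcal R]_\alpha$ and $[\mathcal W]_\alpha$ are at most $\exp(C4^\alpha)$.

*Proof.* Take $I$ from Lemma 4.7 for a constant $\rho<1/K_\sigma$ to be fixed below. Define
$$\mathcal Z_j=\{z_{I^c}^{\odot j}:z\in\mathcal Z\},\qquad S_\alpha=\max\Big(1,\ \sup_{j\ge1}(2K_\sigma)^j[\mathcal Z_j]_\alpha\Big).$$
Note that $\mathcal Z_j\subset\mathcal Z_1\odot\mathcal Z_{j-1}$. Lemma 4.6 with $\alpha=\beta=1/15$ gives $[\mathcal Z_j]_{1/15}\le C_1^j$, where $C_1$ does not depend on $\rho$. For $j\ge2$, every element of $\mathcal Z_j$ has norm at most $\rho^j$. The geometric mean of these two bounds on the widths gives $[\mathcal Z_j]_{1/30}\le(C_1\rho)^{j/2}$. We fix $\rho$ so that $C_1\rho\le(2K_\sigma)^{-2}$. Then $S_{1/30}\le C$ and $|I|\le C$.

Expanding $r_i$ in its Taylor series for $i\notin I$ gives
$$\mathcal W\subset CB_U+\sum_{j\ge2}\Delta_j\mathcal Z_j .$$
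Here $\dim U=n_{in}+|I|\le C$, and $\Delta_j$ is the diagonal matrix of $j$-th Taylor coefficients, so that $\|\Delta_j\|\le K_\sigma^j$.

Let $\alpha,\beta,\eta$ be as in Lemma 4.6, and let $\Gamma$ be the constant of that lemma. For $j\ge2$ we have
$$(2K_\sigma)^j[\mathcal Z_j]_\beta\le\Gamma S_\alpha^2,\qquad\text{so}\qquad[\Delta_j\mathcal Z_j]_\beta\le2^{-j}\Gamma S_\alpha^2.$$
Also $[CB_U]_\beta\le C^{1+\beta}$. Apply Lemma 4.5 to the sum containing $\mathcal W$, and then to (4). Since $\mathcal Z_1$ is a projection of $\mathcal R$, we conclude that
$$\max\big(S_\beta,[\mathcal R]_\beta,[\mathcal W]_\beta\big)\le\Big(\frac{C(1+\beta)}\eta\Big)^{4(1+\beta)}S_\alpha^2.\tag{5}$$

A fixed number of steps with $\beta=\min(3\alpha/2,1)$ and $\eta=\alpha/4$ yields $S_1\le C$. Next put $\alpha_0=1$, $\eta_s=2^{-s-2}$ and $\alpha_{s+1}=\alpha_s+\frac12-\eta_s$. Then $\alpha_s\ge(s+1)/2$, and (5) gives
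$$\ln S_{\alpha_{s+1}}\le2\ln S_{\alpha_s}+C(s+1)^2.$$
Dividing by $2^{s+1}$ and summing shows that $\ln S_{\alpha_s}\le C2^s$. By (5), the same bound holds for $\ln[\mathcal R]_{\alpha_s}$ and $\ln[\mathcal W]_{\alpha_s}$. It remains to take $s=\lceil2\alpha\rceil$. ∎

The approximating subspace depends on the system, and the number of neurons is still unbounded. The entropy therefore needs a separate argument, given in Appendix B.

**Lemma 4.9.** As $L\to\infty$, we have $\ln\mathcal H(e^{-L})\le(\ln4+o(1))\,L/\ln L$.

All the lower bounds come from one construction, given in Appendix C. It uses one input channel and one hidden layer.

**Lemma 4.10.** There are numbers $\varepsilon_n=n^{-(1/2+o(1))\log_2\ln n}$ with the following property. For large $n$ and every $T\ge\ln n$, some system in $\mathfrak S$ reaches states $x_1,\dots,x_n$ at time $T$ such that
$$\{(c^Tx_1,\dots,c^Tx_n):\|c\|\le1\}\supset[-\varepsilon_n,\varepsilon_n]^n .$$

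*Proof of Theorem 4.2.* Lemma 4.8 with $4^\alpha=\ln n$ gives (2). Inverting (2) gives the upper bound on $n(\varepsilon)$, and Lemma 4.9 is the upper bound on $\mathcal H(\varepsilon)$.

For the lower bounds, take the states of Lemma 4.10. Their projections onto any subspace of dimension less than $n$ satisfy a linear relation, with coefficients $a_i$ normalized by $\sum|a_i|=1$. Choose $c$ with $c^Tx_i=\varepsilon_n\operatorname{sign}a_i$. Then $\|\sum a_ix_i\|\ge\varepsilon_n$, so some $x_i$ has distance at least $\varepsilon_n$ from the subspace. Thus $n(\varepsilon_n/2)\ge n$. The $2^n$ vertices of the cube give $\mathcal H(\varepsilon_n/2)\ge n\ln2$. Inverting the formula for $\varepsilon_n$ completes the proof. ∎

*Proof of Theorem 4.3.* (a) Dudley's inequality bounds the Rademacher complexity by an absolute constant times $N^{-1/2}\int_0^\infty\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon$. The integral is at most $C$, since $\mathcal H(\varepsilon)\le C/\varepsilon$ and the outputs are bounded. The losses are bounded in absolute value by $K_\ell(C+c_y)$. Symmetrization, the contraction lemma and McDiarmid's inequality now give the PAC bound (Shalev-Shwartz and Ben-David, 2014, Chapters 26–27).

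(b) Least squares over a class of $M$ functions bounded by $C$ has risk at most $C(a^2+(1+\ln M)/N)$, where $a$ is the uniform distance from the regression function to the class (see Schmidt-Hieber, 2020, Lemma 4). Applying this to an $N^{-1/2}$-net gives the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and let $n=\lfloor2^{(1-\eta)\ln N/\ln\ln N}\rfloor$. For large $N$ we have $\varepsilon_n\ge\sqrt{n/N}$. Let $\mu$ be uniform on the $n$ inputs of Lemma 4.10. Every pattern of values $\pm\sqrt{n/N}$ is then a regression function in the family. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets a fixed fraction of the signs wrong in expectation, for some pattern. Hence $\mathcal M_N(T)\ge n/(CN)$. ∎

## 5. Connection to ReLU networks and LPV embeddings

The slopes of both tanh and ReLU lie in $[0,1]$. With equal weights, the two activations lead to the same LPV system in Remark 3.4. Their statistical behavior is nevertheless very different.

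**Theorem 5.1.** Let $\sigma$ be ReLU, $q\ge2$, $n_{in}=1$ and $T\ge1$. Consider all systems satisfying Assumptions 3.2 and 3.3, with the absolute loss. For each $N\ge3$ there is a data distribution with zero labels such that, for every sample of size $N$,
$$\sup_{\mathcal S}\big(\mathcal L(\mathcal S)-\mathcal L_N(\mathcal S)\big)\ge\frac1{C(\ln N)^C}.$$

Appendix D contains the proof. Consequently, Theorem 4.3 cannot follow from an argument that uses only stability, operator norms and the range of the scheduling signal.

## 6. Discussion

For stable neural ODEs with analytic activation and bounded operator norms, unlimited width and unlimited integration time together cost only a factor $N^{o(1)}$ in squared error, and we have found the exact leading exponent of this factor. The expectation of Rácz, Petreczky and Daróczy about overparametrized systems is thus correct in this setting for tanh, and it fails for ReLU.

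The results have three limitations. The constant $C$ comes from the compactness argument in Lemma 3.5(b), so it is very large and depends on the number of input channels. The estimator in Theorem 4.3(b) searches a net and is not efficient. Finally, marginally stable systems are not covered.

## A. Proof of Lemma 3.5

(a) By induction over the $q$ layers, $z$, $h$, $f$ and $y$ are $C$-Lipschitz functions of $(x,u)$ that vanish at the origin. A disturbance in the equation for $h$ changes each of them by at most $C\|e\|$.

Let $\phi_{t,s}$ be the flow for the input $u$, and let $\dot{\tilde x}=f(\tilde x,u)+e$ with $\tilde x(0)=0$. Telescope $s\mapsto\phi_{t,s}(\tilde x(s))$ over a grid whose mesh tends to zero. Assumption 3.3 gives
$$\|\tilde x(t)-x(t)\|\le K\int_0^te^{-\lambda(t-s)}\|e(s)\|\,ds.$$
This proves the disturbance bound. Taking $\tilde x=0$ and $e=-f(0,u)$ proves boundedness.

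(b) Extend inputs and states by zero to negative times. Fix a small $\tau>0$ and a large multiple $T_0$ of $\tau$. Partition the unit ball of $\mathbb R^{n_{in}}$ into $M$ Borel cells of diameter at most $\tau$, and pick a point $a_j$ in each. Divide $[T-T_0,T]$ into intervals of length $\tau$.

Classify $(u,T)$ by the cell containing $u(T)$ and by the time spent in each cell during each interval, rounded to a multiple of $\tau^2/M$. There are finitely many classes.

Starting from a state $\xi$ with $\|\xi\|\le C$, the flow over one interval equals $\xi+\sum_jt_jf(\xi,a_j)+O(\tau^2)$, where $t_j$ are the rounded times. So two inputs in the same class give one-step flows that differ by at most $C\tau^2$. By telescoping and Assumption 3.3, their final states differ by at most
$$Ce^{-\lambda T_0}+C\tau^2\sum_{j\ge0}e^{-\lambda j\tau}\le C(e^{-\lambda T_0}+\tau).$$
The same bound follows for $z$ and $y$.

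(c) Substitute $h=\Delta z+r$, where $\Delta=\operatorname{diag}(\sigma'(b_i))$. Since $(E\Delta)^q=0$, we have $\|(I-E\Delta)^{-1}\|\le C$. Eliminating $z$ gives
$$\dot x=A_0x+B_0w,\qquad\zeta=C_0x+D_0w,$$
where all four matrices have norm at most $C$ and $A_0=\partial_xf(0,0)$. Linearizing Assumption 3.3 at the zero solution gives $\|e^{A_0t}\|\le Ke^{-\lambda t}$.

The norm $|x|_*=\sup_{t\ge0}e^{\lambda t}\|e^{A_0t}x\|$ lies between $\|x\|$ and $K\|x\|$. In this norm, $I+A_0/\nu$ has operator norm at most $\theta=e^{-\lambda/\nu}+C/\nu^2$, which is less than $1$ for a large constant $\nu$. Iterating the identity $x=\mathsf F(x+\dot x/\nu)$ gives
$$x=\nu^{-1}\sum_{k\ge0}(I+A_0/\nu)^kB_0\mathsf F^{k+1}w .$$
This is the required expansion. ∎

## B. Proof of Lemma 4.9

We describe each system by a short code, and show that systems with the same code have close outputs. For large $L$ set
$$\varepsilon=e^{-L},\qquad J=\lceil\ln^2L\rceil,\qquad\rho=\varepsilon^{2/J},\qquad4^\alpha=L/J^2.$$
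The symbol $\Lambda$ denotes a quantity of the form $e^{CL/J}$, where $C$ may change from line to line.

**Step 1: the large neurons.** Take $I$ from Lemma 4.7, so that $p=n_{in}+|I|\le\Lambda$. Put $v=(u,r(z)_I)$. This signal takes values in $\mathbb R^p$, which we regard as a coordinate subspace of the space containing $w$.

By Lemma 4.8, the set of values of $v$ has $[\,\cdot\,]_\alpha\le\exp(C4^\alpha)$. Choose an orthonormal basis $O=(o_i)$ of $\mathbb R^p$ adapted to the nested projections $P_k$ in the proof of Lemma 4.6. For $i\ge2^{k+1}$ we have $P_ko_i=0$. It follows that
$$|\langle o_i,v(t)\rangle|\le\kappa\,i^{-\alpha}\quad\text{for all }i,t,\qquad\kappa=\exp(C4^\alpha).\tag{6}$$
Since $\alpha\ln p=o(L)$, we have $C\varepsilon\le p^{-\alpha}$. After doubling $\kappa$, we may therefore take $O$ from a fixed $\varepsilon$-net of the orthogonal group, whose logarithmic size is at most $Cp^2L$. Note that $(C\kappa)^J\le\Lambda$.

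**Step 2: eliminating the other neurons.** Write $|\zeta|_4=\sup_t\|z_{I^c}(t)\|_4$, so that $|\zeta|_4\le\|\zeta\|$. Let $\bar r(\zeta)$ have entries $r_i(z_i)$ for $i\notin I$, and zero elsewhere. For an arbitrary bounded signal $v$ with values in $\mathbb R^p$, consider the equation
$$\zeta=\mathcal G\big(v+\bar r(\zeta)\big).\tag{7}$$
For small $|\zeta|_4$, Taylor expansion gives $\bar r(\zeta)=\sum_{l\ge2}R_l(\zeta,\dots,\zeta)$. The maps $R_l$ are multilinear and act pointwise in time. By Hölder's inequality,
$$\|R_l(\zeta_1,\dots,\zeta_l)\|\le K_\sigma^l\prod_i|\zeta_i|_4.$$
The Volterra series of (7) has the terms
$$Z_1=\mathcal Gv,\qquad Z_j=\mathcal G\sum_{l\ge2}\ \sum_{j_1+\dots+j_l=j}R_l(Z_{j_1},\dots,Z_{j_l}).$$
Unfolding this recursion writes $Z_j$ as a sum over ordered rooted trees with $j$ leaves, in which every internal vertex has at least two children. Each tree has fewer than $2j$ vertices, and there are at most $16^j$ trees. Hence
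$$\|Z_j\|\le(C|\mathcal Gv|_4)^j\qquad(j\ge2).$$

Suppose that $|\mathcal Gv|_4\le C\rho$. Then $\Psi(v)=\sum_jZ_j$ converges absolutely and solves (7). We have $|\Psi(v)|_4\le C\rho$, and the terms with $j>J$ sum to at most $\varepsilon$ in norm. This is the only bounded solution with $|\zeta|_4\le C\rho$, because
$$\|\bar r(\zeta)-\bar r(\zeta')\|\le C(|\zeta|_4+|\zeta'|_4)\|\zeta-\zeta'\|.$$
A true trajectory solves (7) with $|\zeta|_4\le\rho$, and so $|\mathcal Gv|_4\le\rho+C\rho^2$. It therefore equals $\Psi(v)$.

**Step 3: a space independent of the system.** In each tree with at most $J$ leaves, expand $v$ in the basis $O$, and expand every occurrence of $\mathcal G$ by Lemma 3.5(c). A term is specified by a tree, a filter order $k_a$ at each vertex $a$, and indices $i_1,\dots,i_j$ at the leaves.

Such a term is a constant vector times a scalar signal. The vector has norm at most $C^j\theta^{\sum_ak_a}$. The scalar signal is built from the signals $\langle o_{i_s},v\rangle$ by multiplications and by the filters $\mathsf F^{k_a}$. As an operator acting on $v$, it depends on the system only through $O$. Under (6) it is bounded by $\kappa^j(i_1\cdots i_j)^{-\alpha}$.

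Put $m=e^{L/(\alpha-2)}$. Discard the terms with $i_1\cdots i_j>m$, and those in which some $k_a$ exceeds $2L/\ln(1/\theta)$. In the first case $(i_1\cdots i_j)^{-\alpha}\le\varepsilon(i_1\cdots i_j)^{-2}$. In the second case $\theta^{\sum k_a}\le\varepsilon\,\theta^{\sum k_a/2}$. The discarded terms thus have total norm at most $(C\kappa)^J\varepsilon\le\Lambda\varepsilon$.

There are at most $m(1+\ln m)^j$ index tuples with product at most $m$. So the remaining scalar operators span a space $\mathcal P_O$ of dimension at most
$$Q=m\,(CL)^{CJ}=\exp\big((\ln4+o(1))L/\ln L\big).$$
Give $\mathcal P_O$ the supremum norm over all times and all signals satisfying (6). We have shown that each coordinate of $\Psi$ has an approximant in $\mathcal P_O$ of norm at most $\Lambda$. Its error is at most $\Lambda\varepsilon$ on every signal that satisfies (6) and $|\mathcal Gv|_4\le C\rho$.

**Step 4: the code.** Enumerate $I$ and record the following data, each chosen from a fixed finite net.

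1. The number $p$ and the basis $O$.
2. For each $i\in I$, the function $r_i$ within $\varepsilon$, on the fixed interval $[-C,C]$ that contains all values of $z_i$. Piecewise Taylor polynomials of degree $CL$ give a net of logarithmic size $CL^2$.
3. For each $i\in I$, the map $u\mapsto z_i$ within $\rho/p$. This map is itself the output of a system in $\mathfrak S$, so the net has logarithmic size $\mathcal H(\rho/p)$.
4. The approximants from Step 3 for the coordinates $y$ and $z_i$, $i\in I$, within $\varepsilon$. Each net has logarithmic size at most $Q\ln(3\Lambda/\varepsilon)$.

The logarithm of the number of codes is at most $\Lambda(\mathcal H(1/\Lambda)+Q)$.

**Step 5: systems with equal codes.** Let $\mathcal S$ and $\mathcal S'$ have the same code, and apply the same input to both. Primes mark the objects of $\mathcal S'$.

Items 2 and 3 give $\|v-v'\|\le C\rho$, and hence $|\mathcal Gv'|_4\le C\rho$. So $\tilde\zeta=\Psi(v')$ is defined. By item 1, $v'$ satisfies (6) for the common basis. Step 3 and item 4 then give
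$$\|\tilde z_I-z'_{I'}\|+\|\tilde y-y'\|\le\Lambda\varepsilon .$$
By item 2 and the Lipschitz continuity of the $r_i$,
$$v'+\bar r(\tilde\zeta)=(u,\ r(\tilde z)+e),\qquad\|e\|\le\Lambda\varepsilon .$$
In view of (7), $\tilde\zeta$ is a trajectory of $\mathcal S$ with the disturbance $e$ in the equation for $h$. Lemma 3.5(a) gives $\|\tilde y-y\|\le\Lambda\varepsilon$, and so $\|y-y'\|\le\Lambda\varepsilon$. Therefore
$$\mathcal H(\Lambda\varepsilon)\le\Lambda\big(\mathcal H(1/\Lambda)+Q\big).\tag{8}$$

**Step 6: solving the recursion.** The function $\psi(L)=\ln(1+\mathcal H(e^{-L}))$ is nondecreasing, and it is finite by Lemma 3.5(a) and (b). Replacing $L$ by $L+CL/\ln^2L$ in (8) gives, for large $L$,
$$\psi(L)\le\frac{CL}{\ln^2L}+\max\Big\{\psi\Big(\frac{CL}{\ln^2L}\Big),\ (\ln4+o(1))\frac L{\ln L}\Big\}.$$
Induction first yields $\psi(L)\le L+C$. Substituting this bound on the right proves the lemma. ∎

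## C. Proof of Lemma 4.10

We build a system with one state for each word of length $2^i$ over an alphabet of $M$ letters. The letter $a\in\{1,\dots,M\}$ is presented by holding one input channel at the level $a/M$ for a unit of time. Before the first letter, the input is zero. In this appendix $C$ does not depend on $M$.

**Multiplication.** Choose $b$ with $\sigma''(b)\ne0$. Three neurons compute
$$\pi(s,t)=\operatorname{sign}(\sigma''(b))\,\big(\sigma(b+s+t)-\sigma(b+s)-\sigma(b+t)+\sigma(b)\big).$$
The bracket is the integral of $\sigma''(b+s'+t')$ over $[0,s]\times[0,t]$. So there are positive constants $c_1,c_2,\gamma$ with
$$c_1st\le\pi(s,t)\le c_2st\qquad(0\le s,t\le\gamma).$$
Decrease $\gamma$ so that $\gamma\le\frac14$, $c_2\gamma^3\le1$ and $\gamma+4K_\sigma\gamma^2\le\frac12$.

**Letters.** The functions $u\mapsto\sigma(b'+du)-\sigma(b')$, with $b'\in\mathbb R$ and $|d|\le1/M$, span all functions on the $M$ nonzero levels. Indeed, $\sigma$ is not a polynomial. Differentiating at $d=0$ shows that a vector annihilating these functions also annihilates $u,u^2,\dots,u^M$, and hence vanishes.

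Thus linear combinations of $M$ neurons give functions $\xi_a$ with $\xi_a(a'/M)=\mathbf 1_{a=a'}$ for $a'=0,\dots,M$. Set
$$\dot x_a=-x_a+\gamma_0\xi_a(u).$$
Here $\gamma_0=\gamma_0(M)\le1$ is so small that the matrix of outgoing weights of these neurons has norm at most $\gamma$.

**Words.** Let $n_i=M^{2^i}$. For each word $\mathbf w$ of length $2^i$, pass $x_{\mathbf w}$ through a chain of $2^i$ filters $\dot s=-s+\gamma s_{\rm previous}$, and call the result $\tilde x_{\mathbf w}$. For each pair of such words set
$$\dot x_{\mathbf w\mathbf w'}=-x_{\mathbf w\mathbf w'}+\gamma\,\pi\Big(\frac{\gamma\tilde x_{\mathbf w}}{\sqrt{n_i}},\ \frac{\gamma x_{\mathbf w'}}{\sqrt{n_i}}\Big).$$
The construction stops after finitely many levels.

Each factor is copied to $n_i$ product gates with weight $\gamma/\sqrt{n_i}$, and different levels use different states and neurons. Hence $\|V\|,\|W\|\le2\gamma$, $\|D\|\le1$ and $\|A+I\|\le\gamma$, while $B$ and $E$ vanish. The map $x\mapsto f(x,u)+x$ is $\frac12$-Lipschitz. So the system belongs to $\mathfrak S$, whatever the number of levels.

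**Upper bound on the response.** For the inputs under consideration, induction over the levels shows that all states are nonnegative and that
$$\sum_{|\mathbf w|=2^i}x_{\mathbf w}(t)\le\overline a_i\le1,\qquad\overline a_0=\gamma_0,\qquad\overline a_{i+1}=c_2\gamma^{2^i+3}\,\overline a_i^{\,2}/n_i .$$

**Lower bound on the response.** For a small constant $c_3>0$ define
$$\underline a_0=\gamma_0/5,\qquad\underline a_{i+1}=c_3\,2^{-i/2}\gamma^{2^i+3}\,\underline a_i^{\,2}/n_i .$$
We claim that if a presentation of a word $\mathbf w$ of length $2^i$ ends at time $t_0$, then $x_{\mathbf w}\ge\underline a_i$ on $[t_0+i,t_0+i+1]$.

We use the following fact. If $\dot s=-s+g$ with $s(0),g\ge0$, and $g\ge g_0$ on a unit interval, then $s\ge(1-e^{-1})e^{-1}g_0\ge g_0/5$ on the next unit interval. This settles the case $i=0$.

Now let $\mathbf w\mathbf w'$ end at $t_0$, and put $k=2^i$, so that $\mathbf w$ ends at $t_0-k$. The filter chain has impulse response $\gamma^kt^{k-1}e^{-t}/(k-1)!$. By Stirling's formula, this is at least $\gamma^k/(C\sqrt k)$ on $[k-1,k+1]$. Therefore, on $[t_0+i,t_0+i+1]$,
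$$\tilde x_{\mathbf w}\ge\frac{\gamma^k\underline a_i}{C\sqrt k},\qquad x_{\mathbf w'}\ge\underline a_i .$$
The lower bound on $\pi$ and the fact above prove the claim for $i+1$.

Take logarithms in the two recursions, divide by $2^{i+1}$ and sum. For a constant $C_2\ge2$ independent of $M$, we obtain
$$\frac{8\,\overline a_i}{\underline a_i}\le C_2^{2^i},\qquad\ln\frac1{\underline a_i}\le2^i\Big(\ln\frac5{\gamma_0}+\frac i2(\ln M+C)\Big).\tag{9}$$

**Selecting the inputs.** For $T\ge2^i+i$, present each word of length $2^i$ so that it ends at time $T-i$, and set the input to zero afterwards. Form the matrix whose rows are the resulting vectors $(x_{\mathbf w}(T))_{\mathbf w}$. It is nonnegative, its diagonal entries are at least $\underline a_i$, and its row sums are at most $\overline a_i$.

Retain each word independently with probability $\underline a_i/(4\overline a_i)$. By Markov's inequality, a retained row has retained off-diagonal sum at most $\underline a_i/2$ with probability at least $\frac12$. So there is a principal submatrix of size at least
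$$\frac{n_i\underline a_i}{8\overline a_i}\ge(M/C_2)^{2^i}$$
in which every off-diagonal row sum is at most $\underline a_i/2$.

By diagonal dominance, any $n\times n$ principal submatrix of it has an inverse of $\ell_\infty$ operator norm at most $2/\underline a_i$. Readouts with $\|c\|\le1$ therefore realize the whole cube of half-side $\underline a_i/(2\sqrt n)$.

**Choice of parameters.** Fix a large $M_0$. Given a large $n$, take the largest $i$ with $(M_0/C_2)^{2^i}\le n$, and let $M=\lceil C_2n^{2^{-i}}\rceil$. Then
$$M_0\le M\le M_0^2,\qquad(M/C_2)^{2^i}\ge n,\qquad2^i\le\frac{\ln n}{\ln(M_0/C_2)}.$$
In particular, $2^i+i\le\ln n$ and $i\le\log_2\ln n$. Since $2^i\ln M\le\ln n+C2^i$, the second bound in (9) gives
$$\ln\frac{2\sqrt n}{\underline a_i}\le\Big(\frac12+\frac C{\ln(M_0/C_2)}\Big)\ln n\cdot\log_2\ln n+C(M_0)\ln n .$$
Letting $M_0$ tend to infinity slowly with $n$ proves the lemma. ∎

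## D. Proof of Theorem 5.1

By shifting time we may assume $T=1$. Choose the least $k$ with $2^k-1\ge2N$. For $j=1,\dots,k$ let
$$\dot x_j=-x_j+\sigma\big(u-\tfrac{j-1}k\big)-2\sigma\big(u-\tfrac jk\big)+\sigma\big(u-\tfrac{j+1}k\big).$$
This system satisfies Assumption 3.3. For $v\in\{0,1\}^k\setminus\{0\}$, let the input $u_v$ equal $v_jj/k$ during the $j$-th time slot of length $1/k$. Then $x_j(1)=a_jv_j$, where $a_j\ge1/(ek^2)$ does not depend on $v$.

The rest of the network affects only the output. For $S\subset\{1,\dots,k\}$ and $0\le l\le k$, include the first-layer neuron
$$2^{-k/2}\sigma\Big(\sum_{j\in S}x_j/a_j-l\Big).$$
For integers $0\le s\le k$ we have
$$s\bmod2=\sigma(s)+2\sum_{l=1}^k(-1)^l\sigma(s-l).$$
Linear combinations of these neurons therefore produce the vector $(\chi_0-\chi_v)/2$, where the vectors $\chi_v(S)=2^{-k/2}(-1)^{\sum_{j\in S}v_j}$ are orthonormal.

Given a set $\mathcal V$ of nonzero words, project orthogonally onto $\operatorname{span}\{\chi_v:v\in\mathcal V\}$. Apply a second ReLU layer, and sum its outputs with weights $2^{-k/2}$. For $v\ne0$, exactly half of the entries of $\chi_v$ are negative. So the output on $u_v$ is $\frac14$ if $v\in\mathcal V$, and $0$ otherwise.

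Every weight matrix used has operator norm at most $k^C$. By the homogeneity of ReLU, we can rescale the weights and biases of each stage so that Assumption 3.2 holds. This multiplies the output by a factor of at least $k^{-C}$.

Let the data be uniform on the inputs $u_v$, with zero labels. Given a sample, take $\mathcal V$ to be the set of words absent from it. The empirical risk is zero, while the true risk is at least $k^{-C}/8$. Since $k\le C\ln N$, the theorem follows. ∎
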